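# Generic Instability of Manipulable Multi-DOF Teleoperators With Smooth Position Coupling Under Long Delays and Vanishing Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether a teleoperator with uncertain inertia can be both infinitely manipulable and Lyapunov stable independently of a time-varying delay. We consider robots with at least two degrees of freedom under any smooth, time-invariant, finite-dimensional controller that measures no force and transmits a function of its local state. We assume that each site has stable transfer matrices, that the synchronized configurations form a nondegenerate family of equilibria, and that the system is manipulable with degree one from both ends, with positive mobility. For almost all inertia matrices meeting these assumptions, we prove that a given rest state is destabilized by periodic jitter of arbitrarily small amplitude and rate $\delta$ around a mean delay $O(\delta^{-2})$. For proportional-plus-damping control with scalar gains, this happens at every damping level if the two inertia matrices do not commute. In the overdamped case, the order $\delta^{-2}$ is exact for the waveform constructed. We also give an explicit instability condition for Wang's delay-independent adaptive controller in the absence of gravity.

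## I. Introduction

A bilateral teleoperator should stay where it is when left alone, and it should yield when either robot is pushed. Wang [1], extending Wang and Xie [2], formalized the second requirement as *infinite manipulability with degree one*: the mapping from external torque to position should contain exactly one integrator.

The first requirement has long been studied in the presence of communication delay. Scattering and synchronization-based designs [3]–[5] tolerate every constant delay. For time-varying delay, designs such as [6], [7] select their gains from prior information on the delay, whereas networks of single integrators need no such information [8]. The adaptive controller of [1] carries the latter property over to uncertain robots. It synchronizes them in free motion under every bounded, piecewise uniformly continuous delay, and it has been extended to robots with closed architecture [9]. These results establish convergence. They do not say whether a teleoperator that starts near rest stays near rest.

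Varying a delay can destroy stability [10], but at a fixed mean delay an exponentially stable loop tolerates sufficiently small jitter [11], and fast jitter can be analyzed by averaging [12]. Barkai and Morărescu [13] recently showed that constant transmission delays destroy agreement on prescribed periodic trajectories, while static consensus survives. One might therefore expect a well-damped teleoperator to tolerate some fixed amount of jitter at all mean delays.

In this paper, we show that this is generically false for a whole class of controllers. The class consists of the smooth, force-sensorless controllers of Section II whose sites are stable and which are manipulable from both ends, acting on robots with at least two degrees of freedom (DOF). Manipulability forces the two inertia matrices into the communication loop. Jitter then converts their effect into an amplification of slow motions of order $\delta^2|\omega|$ per round trip, while damping removes only $O(\omega^2)$. A long delay supplies modes slow enough for the amplification to win. To our knowledge, neither this obstruction nor its consequences for the controllers of [1] and [6] have been established before.

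Our proof uses the integral representation of jitter from [11] and the classical idea of combination resonance [14]. The role of commutativity has a precedent in Brenner's theorem on symmetric hyperbolic systems in $L_p$ [15].

## II. Preliminaries

### A. Teleoperator Dynamics

Consider two $m$-DOF robots
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+f_i,\qquad i=1,2, \tag{1}$$
where $\tau_i$ is the control torque and $f_i$ the external torque. Site $i$ receives $u_i\in\mathbb R^d$, transmits $y_i\in\mathbb R^d$, and runs a controller
$$\dot x_i=\phi_i(q_i,\dot q_i,x_i,u_i),\quad \tau_i=\psi_i(q_i,\dot q_i,x_i,u_i),\quad y_i=h_i(q_i,\dot q_i,x_i). \tag{2}$$
The dimensions of $x_i$ and $y_i$ are arbitrary but finite, and $x_i$ may contain parameter estimates. All functions are $C^2$. The channel is
$$u_1(t)=y_2(t-T-\eta_1(t)),\qquad u_2(t)=y_1(t-T-\eta_2(t)), \tag{3}$$
with mean delay $T$ and jitter $\eta_1,\eta_2$.

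A *rest state* is an equilibrium with $f_1=f_2=0$ and $q_1=q_2=q^*$. It remains an equilibrium when the delays or inertias change. We fix the controller, the gravitational torques and a rest state, and regard the symmetric positive definite matrices $M_i=M_i(q^*)$ as parameters.

### B. The Linearized Communication Loop

With $p$ the Laplace variable, the linearization of site $i$ is
$$y_i=H_i(p)u_i+F_i(p)f_i,\qquad q_i=Q_i(p)u_i+S_i(p)f_i. \tag{4}$$
These transfer matrices are real rational and strictly proper. Put $G=H_2H_1$. A scalar added to a matrix denotes a multiple of the identity.

*Assumption 1:* The transfer matrices in (4) have no poles in $\operatorname{Re}p\ge0$.

*Assumption 2:* The number $1$ is a semisimple eigenvalue of $G(0)$ with multiplicity $m$. Its eigenspace has a basis $R_1\in\mathbb R^{d\times m}$ such that $Q_i(0)R_i=I$ for $i=1,2$, where $R_2=H_1(0)R_1$.

Thus each robot settles if its received signal is frozen, and the equilibria of the loop are the common displacements of the two robots.

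Define $L_1$ by $L_1G(0)=L_1$ and $L_1R_1=I$, and put $L_2=L_1H_2(0)$. With $u=\operatorname{col}(u_1,u_2)$ and $y=\operatorname{col}(y_2,y_1)$, free motion obeys $y=Hu$, where
$$H=\begin{bmatrix}0&H_2\\H_1&0\end{bmatrix}.$$
Set
$$R=\begin{bmatrix}R_1\\R_2\end{bmatrix},\qquad L=\tfrac12\begin{bmatrix}L_1&L_2\end{bmatrix},\qquad A=-LH'(0)R.$$
We call $A$ the *lag matrix*. Since $\det(z-H)=\det(z^2-G)$, the eigenvalue $1$ of $H(0)$ has multiplicity $m$. Its right and left eigenvectors are given by $R$ and $L$, with $LR=I$. Splitting off the corresponding spectral subspace [16] gives, near $(z,p)=(1,0)$,
$$(z-H(p))^{-1}=R(p)(z-\Lambda(p))^{-1}L(p)+O(1). \tag{5}$$
Here $R(p),L(p),\Lambda(p)$ are analytic, $R(0)=R$, $L(0)=L$, and $\Lambda(p)=I-Ap+O(p^2)$.

### C. Fragility

For delays of period $P$, a *growing Floquet solution* is a nonzero complex solution of the linearization that is multiplied by $e^{pP}$ over each period, with $\operatorname{Re}p>0$.

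*Definition 1:* A rest state is *fragile* if there is a constant $C$ with the following property. For all sufficiently small $\delta>0$, there are $T\in[1,C\delta^{-2}]$ and zero-mean trigonometric polynomials $\eta_1,\eta_2$ with a common period such that
$$|\eta_i(t)|+|\dot\eta_i(t)|\le\delta\quad\text{for all }t,$$
and the linearization in free motion has a growing Floquet solution.

*Lemma 1 ([17, Theorem 5.1.5]):* Suppose that a continuous map near the origin of a Banach space has the form $x\mapsto\mathcal Mx+O(\|x\|^2)$, where $\mathcal M$ is bounded, linear and has spectral radius greater than one. Then the origin is unstable under iteration.

Applied to the period map, Lemma 1 shows that a fragile rest state is Lyapunov unstable for the nonlinear system (1)–(3) under the delays of Definition 1. These delays are smooth and preserve the order of messages.

## III. Manipulability and Inertia

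Define
$$N_1=L_2F_1(0),\qquad N_2=L_1F_2(0).$$
Without jitter, $u=(e^{pT}-H)^{-1}\operatorname{col}(F_2f_2,F_1f_1)$. If $T+A$ is nonsingular, (5) shows that the transfer matrix from $f_i$ to either position is
$$\frac1{2p}(T+A)^{-1}N_i+O(1),\qquad p\to0.$$
The residue $\frac12(T+A)^{-1}N_i$ is the *mobility* at site $i$, which relates a steady torque to a steady velocity. We require degree-one manipulability in every direction, with the operator doing positive work when dragging the system.

*Assumption 3:* For some $T\ge0$ with $T+A$ nonsingular, both mobilities have positive definite symmetric parts.

In particular, $N_1$ and $N_2$ are nonsingular. If $A$ is scalar, their symmetric parts are definite. The next lemma shows that the same matrices govern how inertia enters the loop.

*Lemma 2:* Suppose that Assumptions 1–3 hold for $(M_1^0,M_2^0)$. Then Assumption 1 holds for all nearby pairs. For every pair, Assumptions 2 and 3 hold with the same $R_i,L_i,A,N_i$, and
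$$H_i(p)=H_i^0(p)-p^2F_i(0)(M_i-M_i^0)Q_i(0)+O(p^3). \tag{6}$$

*Proof:* Put $\Delta M_i=M_i-M_i^0$. Since (2) does not measure $f_i$, changing the inertia is equivalent to replacing $f_i$ by $f_i-p^2\Delta M_iq_i$. Hence
$$q_i=(I+p^2S_i^0\Delta M_i)^{-1}(Q_i^0u_i+S_i^0f_i),\qquad y_i=H_i^0u_i+F_i^0(f_i-p^2\Delta M_iq_i).$$
The matrix $p^2S_i^0$ is proper and stable, so the inverse is stable for small $\Delta M_i$. Expansion at $p=0$ gives the remaining assertions. ∎

## IV. Instability Under Vanishing Jitter

This section uses only Assumptions 1 and 2.

### A. Rectification of Jitter

Let $W\subset\mathbb R^{m\times m}$ be the real span of
$$L_i\,[H(p)^n]_{ii'}\,R_{i'},\qquad n\ge1,\quad p\ge0,\quad i,i'\in\{1,2\}, \tag{7}$$
where the subscripts select $d\times d$ blocks. By analyticity, $W$ contains the Taylor coefficients of (7) at zero, and $W_{\mathbb C}=W+jW$ contains the values of (7) at complex $p$.

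Call $\theta\ne0$ *admissible* if $\theta+A$ is nonsingular and $e^{j\omega\theta}-H(j\omega)$ is nonsingular for all real $\omega\ne0$. The inadmissible values form a locally finite set. Indeed, the rational function $\det(I-H(p)\otimes H(-p))$ tends to $1$ at infinity, so $H(j\omega)$ has an eigenvalue of modulus one for only finitely many $\omega$.

For admissible $\theta$, $\Omega>0$ and $c\in\mathbb C^2$, put $[c]=\operatorname{diag}(c_1I_d,c_2I_d)$ and
$$U_\theta(\Omega)=j\Omega\,(e^{j\Omega\theta}-H(j\Omega))^{-1}H(j\Omega),\qquad B(\Omega,c)=2\operatorname{Re}\big(L[\bar c]U_\theta(\Omega)[c]R\big).$$
Real parts and conjugates are taken entrywise. As Lemma 4 will show, $B(\Omega,c)$ measures the second-order effect of sinusoidal jitter on slow motions.

*Lemma 3:* For each admissible $\theta$, there are finitely many pairs $(\Omega_r,c_r)$, with distinct positive rational $\Omega_r$, such that the nonnegative combinations of the $B(\Omega_r,c_r)$ are exactly $W$.

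*Proof:* By the Cayley–Hamilton theorem, $U_\theta(\Omega)$ is a polynomial in $H(j\Omega)$ without constant term. Thus $B(\Omega,c)\in W$.

Let $\ell$ be a real linear functional on $W$ that is nonnegative on all $B(\Omega,c)$, and extend it complex linearly. For fixed $c$ and large $\Omega$,
$$\ell(B(\Omega,c))=2\operatorname{Re}\sum_{n\ge1}e^{-jn\Omega\theta}r_n(j\Omega),\qquad r_n(p)=p\,\ell\big(L[\bar c]H(p)^n[c]R\big).$$
The $r_n$ are rational, and $|r_n(p)|\le C|p|(C/|p|)^n$ for large $|p|$. If they do not all vanish, let $-s$ be the largest of their degrees at infinity. Then
$$\Omega^s\ell(B(\Omega,c))=2\operatorname{Re}\sum_{n=1}^{s+1}b_ne^{-jn\Omega\theta}+O(1/\Omega),$$
with some $b_n\ne0$. Since $\theta\ne0$, the leading term is a nonzero periodic function with zero mean. This contradicts nonnegativity.

Hence every $r_n$ vanishes for every $c$. A complex sesquilinear form that vanishes on its diagonal is zero, so $\ell$ annihilates each matrix in (7). The convex cone generated by the $B(\Omega,c)$ therefore lies in no half-space of $W$, and so equals $W$. Finitely many generators suffice. They still generate $W$ after a small perturbation, which makes their frequencies distinct and rational. ∎

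### B. Construction of Growing Solutions

Suppose that $A$ is diagonalizable over $\mathbb R$, and let $P_a$ be the spectral projection for its eigenvalue $a$. Fix one eigenvalue $a$, an admissible $\theta$, and a rational $k_0\ne0$. Call $k\in k_0+\mathbb Z$ *resonant* if
$$k(\theta+a_k)=k_0(\theta+a) \tag{8}$$
for an eigenvalue $a_k$ of $A$. The resonant indices form a finite set $\mathcal R$, and each determines its $a_k$.

*Lemma 4:* Let $B_0\in W$ and $B_1\in W_{\mathbb C}$. Put $B_{-1}=\bar B_1$ and $B_l=0$ for $|l|>1$. If the block matrix
$$\mathcal N=\big(jkP_{a_k}B_{k-k'}\big)_{k,k'\in\mathcal R}$$
has an eigenvalue $\nu_0$ with positive real part, then the rest state is fragile. If $B_1=0$, the jitter can be taken to be $\delta$ times a fixed periodic waveform.

*Proof:* **Step 1: the delays.** Write $B^{(r)}=B(\Omega_r,c_r)$ for the generators of Lemma 3. Expand $B_0=\sum\alpha_rB^{(r)}$ and $B_1=\sum\beta_rB^{(r)}$, with $\alpha_r$ real. Since $-\sum B^{(r)}$ is a nonnegative combination, some combination with strictly positive coefficients vanishes. By adding a multiple of it we arrange $\alpha_r\ge2|\beta_r|$. We can then factor
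$$\alpha_r+\beta_re^{j\sigma}+\bar\beta_re^{-j\sigma}=|\rho_r(\sigma)|^2,$$
with $\rho_r$ affine in $e^{j\sigma}$. If $B_1=0$, take $\beta_r=0$ and $\rho_r$ constant.

Fix a positive integer $n$ with $nk_0\in\mathbb Z$. For $\varepsilon>0$ such that every $\Omega_r/\varepsilon$ is an integer, set
$$T=\frac{2\pi n}{\varepsilon}+\theta,\qquad \eta_i(t)=2\delta\operatorname{Re}\sum_rc_{r,i}\,\rho_r(\varepsilon t)e^{j\Omega_rt}. \tag{9}$$
Let $\nu$ range over a closed disc about $\nu_0$ that lies in the open right half-plane and contains no other eigenvalue of $\mathcal N$. All limits below are uniform on this disc as $\delta+\varepsilon/\delta^2\to0$. Put
$$\mu=-jk_0(\theta+a)+\delta^2\nu,\qquad p_k=j\varepsilon k+\frac{\varepsilon^2\mu}{2\pi n},\quad k\in k_0+\mathbb Z.$$
Then $\operatorname{Re}p_k>0$ and $e^{p_kT}=e^{\varepsilon\mu+p_k\theta}$.

**Step 2: the Floquet equation.** Identify a signal $\sum_k\hat v_ke^{p_kt}$ with its coefficient sequence in $\ell^2$. For $v(t)=\dot y(t-T)$, equation (3) reads
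$$u=y(\cdot-T)-Ev,\qquad (Ev)_i(t)=\int_0^{\eta_i(t)}v_i(t-\sigma)\,d\sigma.$$
Since the jitter has period $2\pi/\varepsilon$, $E$ acts on $\ell^2$. It is analytic in $\nu$, and Minkowski's inequality gives $\|E\|=O(\delta)$. The relations $\hat y_k=H(p_k)\hat u_k$ become
$$v=-UEv, \tag{10}$$
where $U$ multiplies the $k$th coefficient by
$$U_k=p_k\big(e^{p_kT}-H(p_k)\big)^{-1}H(p_k).$$

**Step 3: estimates for $U_k$.** For $|\varepsilon k|\le\omega_0$, with $\omega_0$ a small constant,
$$e^{p_kT}-\Lambda(p_k)=\varepsilon\big[Z_k+\delta^2\nu+O(\varepsilon(1+k^2))\big],\qquad Z_k=j[k(\theta+A)-k_0(\theta+a)].$$
For nonresonant $k$ we have $\|Z_k^{-1}\|\le C/(1+|k|)$. Choosing $\omega_0$ small, a Neumann series and (5) give $U_k=O(1)$ uniformly in these $k$.

For $|\varepsilon k|>\omega_0$, the matrix $e^{p_kT}-H(p_k)$ is within $O(\varepsilon)$ of $e^{j\omega\theta}-H(j\omega)$ at $\omega=\varepsilon k$. Its inverse is uniformly bounded by admissibility and strict properness. Since $pH(p)$ is bounded, again $U_k=O(1)$.

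For resonant $k$ we have $Z_k=jk(A-a_k)$, and hence
$$\delta^2U_k\longrightarrow\frac{jk}{\nu}RP_{a_k}L. \tag{11}$$
In particular, all the inverses defining $U$ exist.

**Step 4: elimination of the nonresonant modes.** Let $\Pi$ retain the coefficients indexed by $\mathcal R$, and put $U'=(I-\Pi)U$. Then $\|U'E\|=O(\delta)$, and (10) is equivalent to
$$v=(I+U'E)^{-1}w,\qquad (I+U_{\mathcal R}\Sigma)w=0, \tag{12}$$
where $w=\Pi v$, $U_{\mathcal R}=\operatorname{diag}(U_k)_{k\in\mathcal R}$, and
$$\Sigma=\Pi E(I+U'E)^{-1}\Pi=\Pi E\Pi-\Pi EU'E\Pi+O(\delta^3).$$

Write $\eta=\operatorname{diag}(\eta_1I_d,\eta_2I_d)$. On a single mode with bounded $p_k$, the operator $E$ is multiplication by
$$(I-e^{-p_k\eta})/p_k=\eta+O(|p_k|\delta^2).$$
The resonant frequencies are $O(\varepsilon)$, while those of $\eta$ stay away from zero. Thus $\Pi\eta\Pi=0$ and
$$\Sigma=-\Pi\eta U'\eta\Pi+O(\delta^3+\varepsilon\delta^2).$$

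The first multiplication by $\eta$ produces a bounded number of modes with frequencies $\pm\Omega_r+O(\varepsilon)$. On these, $U'$ equals $U_\theta(\Omega_r)$ or its conjugate, up to $O(\varepsilon)$. After the second multiplication, only terms with the same $r$ and opposite signs can return to $\mathcal R$. Consequently $\Sigma/\delta^2$ converges. Since
$$\sum_r|\rho_r(\sigma)|^2B^{(r)}=B_0+B_1e^{j\sigma}+B_{-1}e^{-j\sigma},$$
its blocks satisfy $\delta^{-2}L\Sigma_{kk'}R\to-B_{k-k'}$. Combining this with (11) and the identity $\det(I+XY)=\det(I+YX)$ gives
$$\det(I+U_{\mathcal R}\Sigma)\longrightarrow\det(I-\mathcal N/\nu).$$
By Rouché's theorem there is $\kappa>0$ such that, whenever $\delta\le\kappa$ and $\varepsilon\le\kappa\delta^2$, equation (12) has a nonzero solution for some $\nu$ in the disc.

**Step 5: recovery of the state.** Set $\hat y_k=e^{p_kT}\hat v_k/p_k$ and define $u$ by (3). Then $y\ne0$ is locally absolutely continuous, and (10) gives $\hat y_k=H(p_k)\hat u_k$.

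Let $(\mathcal A,\mathcal B)$ be the state and input matrices of the two linearized sites. The common real part of the $p_k$ is positive and tends to zero, so it eventually differs from the real part of every eigenvalue of $\mathcal A$. Then
$$\sum_k(p_k-\mathcal A)^{-1}\mathcal B\hat u_ke^{p_kt}$$
is a growing Floquet solution with output $y$.

Finally, for small $\delta$ we can choose $\varepsilon\in[\kappa\delta^2/2,\kappa\delta^2]$, which gives $T=O(\delta^{-2})$. Both $\eta_i$ and $\dot\eta_i$ are $O(\delta)$, so rescaling $\delta$ by a constant gives Definition 1. ∎

### C. Criteria for Fragility

*Theorem 1:* Under Assumptions 1 and 2, the rest state is fragile in each of the following cases.

1. For some real $\omega$, $G(j\omega)$ has spectral radius greater than one.
2. $A$ is scalar, and $W$ contains a matrix with a nonreal eigenvalue.
3. $A$ is diagonalizable over $\mathbb R$, and $\operatorname{tr}(P_aBP_bB')\ne0$ for two distinct eigenvalues $a,b$ and some $B,B'\in W$.

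*Proof:* Case 1 is the classical frequency-sweeping obstruction [18] and needs no jitter. After a small change of $\omega$, there is an analytic eigenvalue $\chi(p)$ of $G(p)$ with $|\chi|>1$ on a closed disc about $j\omega$. For large $T$, choose an integer $l$ with $\pi l/T$ nearest to $\omega$. The map $p\mapsto(\log\chi(p)+2\pi jl)/(2T)$ is a contraction of the disc. Its fixed point has positive real part and satisfies $\det(e^{pT}-H(p))=0$.

In Case 2, take any admissible $\theta$ and $k_0=1$, so that $\mathcal R=\{1\}$. Let $B_0$ be the given matrix and $B_1=0$. The nonreal eigenvalues of $B_0$ come in conjugate pairs, so $\mathcal N=jB_0$ has an eigenvalue with positive real part. Lemma 4 applies.

In Case 3, polarization gives $B_1\in W_{\mathbb C}$ with $\operatorname{tr}(P_a\bar B_1P_bB_1)\ne0$. Let $\beta\ne0$ be an eigenvalue of $P_a\bar B_1P_bB_1$. Take $B_0=0$ and $\theta=k_0(a-b)-b$. By (8), the index $k_0+l$ is resonant with an eigenvalue $a'$ exactly when
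$$k_0[a'-a+l(a-b)]+l(a'-b)=0.$$
This holds identically for $(l,a')=(0,a)$ and $(1,b)$. Every other pair excludes at most one value of $k_0$, and these values accumulate only at the finitely many points $(b-a')/(a-b)$. Hence every open interval contains a rational $k_0\notin\{0,-1\}$ for which $\theta$ is admissible and $\mathcal R=\{k_0,k_0+1\}$.

Since $k_0(k_0+1)$ takes both signs, we can also require $-k_0(k_0+1)\beta\notin(-\infty,0]$. The matrix
$$\mathcal N=\begin{bmatrix}0&jk_0P_a\bar B_1\\ j(k_0+1)P_bB_1&0\end{bmatrix}$$
has both square roots of this number as eigenvalues. One has positive real part, and Lemma 4 applies. ∎

## V. Fragility of Manipulable Teleoperators

We now show that manipulability forces one of these criteria for almost all inertias. We need two algebraic facts, the first based on the scaling argument of Fisher and Fuller [19]. Write $[X,Y]=XY-YX$.

*Lemma 5:* Let $m\ge2$, let $N\in\mathbb R^{m\times m}$ have definite symmetric part, and let $X$ be real and nonscalar. As polynomials in a symmetric matrix $M$, neither the discriminant of the characteristic polynomial of $NM$ nor $\operatorname{tr}([X,NM]^2)$ vanishes identically.

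*Proof:* The leading principal minors $\Delta_k$ of $N$ are nonzero. For $M=\operatorname{diag}(1,t,\dots,t^{m-1})$, the $k$th elementary symmetric function of the eigenvalues of $NM$ is $\Delta_kt^{k(k-1)/2}(1+O(t))$. By the Newton polygon, the eigenvalues have exact orders $1,t,\dots,t^{m-1}$. They are therefore distinct for small $t>0$.

For $M=xx^T$,
$$\tfrac12\operatorname{tr}([X,NM]^2)=(x^TXNx)^2-(x^TNx)(x^TX^2Nx).$$
Suppose that this vanishes identically. Since $m\ge2$, the definite form $x^TNx$ is irreducible over $\mathbb R$, so it divides $x^TXNx$. Subtracting a scalar from $X$ leaves the commutator unchanged and makes $J=XN$ skew-symmetric. We then have
$$0=x^TX^2Nx=-(Jx)^TN^{-1}(Jx)\quad\text{for all }x.$$
The symmetric part of $N^{-1}$ is definite, so $J=0$. This contradicts the assumption that $X$ is nonscalar. ∎

*Theorem 2:* Let $m\ge2$. Fix a controller (2), the gravitational torques and a rest state, and suppose that Assumptions 1–3 hold for one pair of inertia matrices. Then there is a nonzero polynomial $\Delta$ on pairs of symmetric matrices such that the rest state is fragile for every $(M_1,M_2)$ satisfying Assumption 1 and $\Delta(M_1,M_2)\ne0$.

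In particular, for almost every such pair, no positive bound on the amplitude and rate of the jitter ensures Lyapunov stability at all mean delays.

*Proof:* We first reduce the round trip to $m$ dimensions. For small $p$, let $\Theta(p)$ be the spectral projection of $G(p)$ for its $m$ eigenvalues near $1$. Define
$$Z=L_1\Theta R_1,\qquad V=\Theta R_1Z^{-1},\qquad \widetilde G=L_1GV,\qquad \widetilde H=L_2H_1V.$$
Then $Z(0)=\widetilde H(0)=I$, $L_1V=I$ and $GV=V\widetilde G$.

The derivative $V'(0)$ depends only on $G(0)$ and $G'(0)$, and so not on the inertias. Moreover, $L_1V''(0)=0$ and $L_1G(0)=L_2H_1(0)=L_1$. From (6) we obtain
$$\widetilde G(p)=I-2Ap+Dp^2+O(p^3),\qquad D=D_0-N_1M_1-N_2M_2, \tag{13}$$
$$\widetilde H(p)=I+X_1p+(X_2-N_1M_1)p^2+O(p^3), \tag{14}$$
where $A,D_0,X_1,X_2$ do not depend on the inertias. There are three cases.

**Case 1: $A$ is not diagonalizable over $\mathbb R$.** By Theorem 1, we may suppose that $G(j\omega)$ has spectral radius at most one for all real $\omega$. Put
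$$A(p)=\frac{I-\widetilde G(p)}{2p}=A-\tfrac12Dp+O(p^2).$$
For small real $\omega$, every eigenvalue $\sigma$ of $A(j\omega)$ satisfies $|1-2j\omega\sigma|\le1$, and hence
$$\omega\operatorname{Im}\sigma\le0. \tag{15}$$
If $A$ has a nonreal eigenvalue, letting $\omega\downarrow0$ gives a contradiction, and we take $\Delta=1$.

Otherwise, $A$ has a real eigenvalue $a$ whose algebraic multiplicity $n_a$ exceeds its geometric multiplicity $n_g$. Suppose that a Puiseux branch of eigenvalues of $A(p)$ has the form $a+cp^r+o(|p|^r)$, with $c\ne0$ and $0<r<1$. By continuation around zero, all determinations of $p^r$ occur. If the reduced denominator of $r$ is at least three, one of them violates (15) for small $\omega>0$. If $r=1/2$, then $c(j\omega)^{1/2}$ is nonreal for at least one sign of $\omega$, and one of its two determinations violates (15).

Thus all branches through $a$ are $a+O(p)$, which gives $\det(A(p)-a)=O(p^{n_a})$. Let $V_a$ and $Y_a$ be bases of the kernels of $A-a$ and $A^T-a$. Reducing $A-a$ to $\operatorname{diag}(I,0)$ by row and column operations shows that the coefficient of $p^{n_g}$ in this determinant is a nonzero multiple of
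$$\Delta=\det(Y_a^TDV_a).$$
So $\Delta\ne0$ gives a contradiction.

To see that $\Delta$ is a nonzero polynomial, take $M_2=0$ and $M_1=tJJ^T$, with $J\in\mathbb R^{m\times n_g}$. Its leading coefficient in $t$ is $\pm\det(Y_a^TN_1J)\det(J^TV_a)$. This is nonzero for generic $J$, because $N_1$ is nonsingular.

**Case 2: $A$ is diagonalizable over $\mathbb R$ and has eigenvalues $a\ne b$.** Let $B$ and $B'$ be the coefficients of $p^2$ in $L_2H_1R_1$ and $L_1H_2R_2$. Both lie in $W$. By (6), $B+N_1M_1$ and $B'+N_2M_2$ are constant. Take
$$\Delta=\operatorname{tr}(P_aBP_bB').$$
At $M_1=xx^T$ and $M_2=ww^T$, its quadratic part is $(w^TP_aN_1x)(x^TP_bN_2w)$, a product of nonzero polynomials. Theorem 1 applies whenever $\Delta\ne0$.

**Case 3: $A=aI$.** Put $X=X_1$ if $X_1$ is nonscalar, and $X=X_2-N_1M_1$ otherwise. We claim that
$$\varphi(D)\in W,\qquad X\varphi(D)\in W\qquad\text{for every real polynomial }\varphi. \tag{16}$$

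For small $p>0$, $G$ is invertible on the range of $\Theta$. Hence $\varphi(G)\Theta$ is a real polynomial in $G$ without constant term. By (7), $W$ contains
$$L_1\varphi(G)\Theta R_1=\varphi(\widetilde G)Z,\qquad L_2H_1\varphi(G)\Theta R_1=\widetilde H\varphi(\widetilde G)Z.$$
Since $\varphi$ is arbitrary, we may replace $\widetilde G$ by $D(p)=[\widetilde G-(1-2ap)]/p^2$, which tends to $D$. Taking linear combinations, we may also replace $\widetilde H$ by $(\widetilde H-I)/p$, or by $(\widetilde H-I-X_1p)/p^2$ when $X_1$ is scalar. Letting $p\downarrow0$ proves (16).

Let $\Delta$ be the product of $\operatorname{tr}([X,D]^2)$ and the discriminant of the characteristic polynomial of $D$. The matrix $X$ does not depend on $M_2$, and it is nonscalar for some $M_1$. For that $M_1$, Lemma 5 shows that both factors have nonzero leading parts in $M_2$. Hence $\Delta$ is a nonzero polynomial.

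Suppose that $\Delta\ne0$. If $D$ has a nonreal eigenvalue, Theorem 1 applies because $D\in W$. Otherwise, use a real basis in which $D=\operatorname{diag}(d_1,\dots,d_m)$, with distinct entries. Since
$$0\ne\operatorname{tr}([X,D]^2)=-\sum_{r,s}(d_r-d_s)^2X_{rs}X_{sr},$$
there are $r\ne s$ with $X_{rs}X_{sr}\ne0$.

By (16), we remain in $W$ when we scale the columns of $X$ independently and alter the diagonal. Keep column $r$, multiply column $s$ by $-\operatorname{sgn}(X_{rs}X_{sr})$, and set the other columns and the diagonal to zero. The resulting matrix has eigenvalues $\pm j|X_{rs}X_{sr}|^{1/2}$, and Theorem 1 applies. ∎

*Remark 1:* The theorem concerns delay independence. The delays constructed are long and the growth is slow, so there is no conflict with designs used within a known delay bound. It does not cover nonsmooth controllers, time-stamp buffering, direct feedthrough from $u_i$ to $y_i$, or sites whose transfer matrices contain a free integrator. Genericity refers to the matrices $M_i(q^*)$, and a restricted family of mechanisms may lie in the exceptional set.

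## VI. Application to Two Teleoperation Controllers

Both applications use the following observation. Suppose that Assumptions 1 and 2 hold with $d=m$, that $R_1=R_2$ is scalar, and that
$$H_i(p)=\chi(p)I+p^2NS^{(i)}+O(p^3), \tag{17}$$
where $\chi$ is scalar, $N$ is symmetric positive definite, and the $S^{(i)}$ are symmetric. Then $A$ is scalar. By (7), $W$ contains $H_1H_2-H_2H_1$, and hence its coefficient of $p^4$,
$$N\big(S^{(1)}NS^{(2)}-S^{(2)}NS^{(1)}\big). \tag{18}$$
This matrix is similar to a real skew-symmetric matrix. If it is nonzero, it has nonreal eigenvalues, and the rest state is fragile by Theorem 1.

### A. Proportional-Plus-Damping Control

Consider the controller of [6] with common scalar gains $k_p,b>0$:
$$\tau_i=-k_p(q_i-u_i)-b\dot q_i+g_i(q_i),\qquad y_i=q_i. \tag{19}$$
Call it *overdamped* if $b^2\ge4k_p\lambda_{\max}(M_i)$ for $i=1,2$.

*Theorem 3:* The controller (19) has the following properties.

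1. If $M_1M_2\ne M_2M_1$, the rest state is fragile for all $k_p,b>0$, with jitter of a fixed periodic waveform.
2. If $M_1M_2=M_2M_1$ and the controller is overdamped, every solution of the linearization in free motion is bounded under all bounded measurable delays.
3. Suppose that the controller is overdamped, and fix continuous zero-mean waveforms $\zeta_1,\zeta_2$ with a common period. There is $c>0$ such that, for small $\delta$ and $1\le T\le c\delta^{-2}$, the jitter $\eta_i=\delta\zeta_i$ produces no growing Floquet solution.

*Proof:* Here $H_i=k_p(M_ip^2+bp+k_p)^{-1}$, $R_i=L_i=I$ and $A=(b/k_p)I$. Equation (17) holds with $N=I/k_p$ and $S^{(i)}=-M_i$, which proves Part 1.

For Part 2, diagonalize both inertias in one orthonormal basis. Each scalar coordinate obeys $(p+r_1)(p+r_2)q=r_1r_2u$ with $r_1,r_2>0$. With $w=q+\dot q/r_1$, this becomes
$$\dot q=r_1(w-q),\qquad \dot w=r_2(u-w).$$
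Every variable relaxes toward a present or past value of another. All of them therefore stay in the interval spanned by the initial data.

For Part 3, let $2\pi/\Omega$ be the period. A growing Floquet solution has exponents $p_l=p_0+jl\Omega$, with $\operatorname{Re}p_0>0$ and $|\operatorname{Im}p_0|\le\Omega/2$. Gronwall's inequality bounds $\operatorname{Re}p_0$ independently of $T$ and $\delta$, so $\|E\|=O(\delta)$.

Diagonalizing each $M_i$ separately and using overdamping gives, for some $\gamma>0$,
$$\|H(p)\|\le(1+\gamma|p|^2)^{-1},\qquad \operatorname{Re}p\ge0. \tag{20}$$
Thus the solution satisfies (10) with $v\ne0$ and $\|U_l\|\le1/(\gamma|p_l|)$. This bounds $U_l$ uniformly for $l\ne0$. It also gives $U_0=O(T)$ when $|p_0|\ge c'/T$. When $|p_0|<c'/T$, with $c'$ a small constant,
$$e^{p_0T}-\Lambda(p_0)=p_0\big[T+b/k_p+O(|p_0|T^2)\big],$$
so (5) gives $U_0=O(1)$.

Apply (12) with $\Pi$ retaining only $l=0$. Since the jitter has zero mean, $\Sigma=O(\delta^2)$. Hence $\|U_0\Sigma\|=O(T\delta^2)<1$ for small $c$, which forces $v=0$. ∎

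By (20), the overdamped loop has no growing mode for any constant delay, whether or not the inertias commute. Parts 1 and 3 show that $\delta^{-2}$ is the exact order of the mean delay needed to produce a growing mode with the waveform of Part 1.

*Remark 2:* Theorem 2 fails if we allow one DOF, manipulability from only one end, or force sensing.

- For $m=1$, the inertias always commute, and Part 2 applies.
- Let the master use the overdamped controller (19). Let the slave run $\dot x_2=u_2-x_2$, transmit $x_2$, and track it by PD control with gravity compensation. Then $N_1=I/k_p$ and $N_2=0$. The loop decouples in an eigenbasis of $M_1$, and the argument of Part 2 applies for every $M_2$.
- If $f_i$ is measured, let both sites run $\dot x_i=u_i-x_i+f_i$, transmit $x_i$, and track it in the same way. Assumptions 1–3 hold, but the loop in free motion does not contain the inertias and is bounded under all bounded delays.

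### B. Adaptive Control With Dynamic Feedback

For robots without gravitational torque, the teleoperation controller of [1] is
$$\begin{aligned}
y_i&=\dot q_i+\alpha q_i,\qquad s_i=\dot q_i-z_i,\\
\dot z_i&=-\alpha\dot q_i+\lambda_{\mathcal M}s_i-\lambda(y_i-u_i),\\
\tau_i&=-Ks_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i.
\end{aligned} \tag{21}$$
The scalar gains are positive, $K$ and $\Gamma_i$ are symmetric positive definite, and the regressor satisfies $Y_i\vartheta_i=M_i(q_i)\dot z_i+C_i(q_i,\dot q_i)z_i$.

Any constant estimates, together with $q_1=q_2=q^*$ and $z_i=0$, form a rest state. Let $\hat M_i$ be the estimated inertia there, put $\widetilde M_i=\hat M_i-M_i$, and define
$$\Phi_i(p)=(p+\lambda)(p+\alpha)(\hat M_ip+K)-(p+\lambda_{\mathcal M})p^2\widetilde M_i.$$

*Theorem 4:* Suppose that there is no gravitational torque and that both $\det\Phi_i$ are Hurwitz, as is the case for sufficiently small estimation errors. If
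$$\widetilde M_1K^{-1}\widetilde M_2\ne\widetilde M_2K^{-1}\widetilde M_1,$$
then the rest state of the teleoperator with controller (21) is fragile.

*Proof:* The regressor vanishes at rest, so perturbations of the estimates do not enter the linearized motion. That motion satisfies
$$(p+\lambda)(p+\alpha)q_i=\lambda u_i+(p+\lambda_{\mathcal M})s_i,\qquad (\hat M_ip+K)s_i=p^2\widetilde M_iq_i+f_i.$$
Eliminating $s_i$ gives
$$\Phi_iq_i=\lambda(\hat M_ip+K)u_i+(p+\lambda_{\mathcal M})f_i.$$
The leading coefficient of $\Phi_i$ is $M_i$, and $\det\Phi_i$ is Hurwitz at $\widetilde M_i=0$. It therefore remains Hurwitz for small errors. Under the Hurwitz hypothesis, Assumptions 1 and 2 hold with $R_i=\alpha I$, and
$$H_i(p)=\frac{\lambda}{p+\lambda}I+p^2\frac{\lambda_{\mathcal M}}{\lambda\alpha}K^{-1}\widetilde M_i+O(p^3).$$
This has the form (17), and the hypothesis makes (18) nonzero. ∎

*Remark 3:* Theorem 4 is consistent with the asymptotic synchronization in [1, Theorem 5]. It shows that this convergence need not be accompanied by Lyapunov stability, even when the robots are identical and the estimation errors are arbitrarily small.

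## VII. An Explicit Example

A single sinusoid in one channel can suffice. Take (19) with $k_p=1$, $b=3$ and
$$M_1=\begin{bmatrix}3/2&0\\0&1/2\end{bmatrix},\qquad M_2=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$
The controller is overdamped, so every $\theta>0$ is admissible by (20). We have
$$G(j)^{-1}=-9-\tfrac{3j}2S+\tfrac14J,\qquad S=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Using $S^2=2I$, $J^2=-I$ and $SJ=-JS$, and writing $z=e^{j\theta}$, we obtain
$$B(1,(1,0))=-\operatorname{Im}\,(z^2G(j)^{-1}-I)^{-1}=-\operatorname{Im}\frac{-(9+z^{-2})+\frac{3j}2S-\frac14J}{\frac{1369}{16}z^2+18+z^{-2}}.$$

Choose $\theta\in(0,\pi/2)$ with $\cos2\theta=-288/1385$. The denominator is then purely imaginary and nonzero. Hence $B(1,(1,0))$ is a scalar plus a nonzero multiple of $J$, and it has nonreal eigenvalues. The proof of Lemma 4, with this single generator, shows that the rest state is unstable for
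$$\eta_1(t)=2\delta\cos t,\qquad \eta_2=0,\qquad T=2\pi l+\theta,$$
for all small $\delta>0$ and all integers $l\ge C\delta^{-2}$, with $C$ a suitable constant.

## VIII. Conclusion

We have shown that two-sided manipulability is generically incompatible with delay-independent Lyapunov stability for multi-DOF teleoperators under the smooth, force-sensorless controllers (2) satisfying Assumptions 1–3. A controller that responds to an unmeasured external torque also responds to an inertia error, and arbitrarily small jitter turns that response into growth at a mean delay $O(\delta^{-2})$. For overdamped proportional-plus-damping control with noncommuting inertias, no fixed periodic waveform produces a growing mode at a mean delay of smaller order. Whether waveforms that depend on the mean delay can do so remains open.
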